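\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{microtype}
\usepackage{lmodern}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Gap}{\mathrm{Gap}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Convergence of Frank--Wolfe Self-Play via Extremal Limit Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Frank--Wolfe Self-Play (FWSP), a greedy method for the zero-sum game that governs pure exploration in multi-armed bandits.
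Liu, Qin, and You proved that its payoff converges to the value of the game for best-arm identification, both in unstructured exponential-family bandits and in Gaussian linear bandits.
Their proof analyzes a differential inclusion, treats the nonsmooth boundary separately in each model, and returns to the iterates by a perturbation argument.
We give a short proof that stays in discrete time and covers both models at once.
It rests on one fact about running averages: every limit point is a proper convex combination of a second limit point and of actions played arbitrarily close to the first.
We apply this fact twice, each time at an extremal limit point.
The first application shows that the payoff is smooth at all limit points, and the second shows that the duality gap vanishes there.
The argument uses only compactness and first-order concavity, and it allows arbitrary initial conditions and tie-breaking.
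\end{abstract}

\section{Introduction}

In pure exploration, an experimenter divides measurements among $K$ arms in order to answer a question about an unknown state of nature, such as which arm has the highest mean.
The best achievable rate of learning is the value of a zero-sum game \citep{chernoff1959,garivier2016}.
The experimenter picks an allocation $\bm p\in\Delta_K$.
A skeptic picks, from a finite set $\X$, a scenario $x$ under which the answer would be different.
The experimenter then receives the information $D(\bm p,x)$ that the allocation provides against that scenario.

\citet{liu2025} let the skeptic randomize according to some $\bm\mu\in\Delta_{|\X|}$, which gives the concave--linear payoff
\begin{equation}\label{eq:payoff}
F(\bm p,\bm\mu)\triangleq\sum_{x\in\X}\mu_xD(\bm p,x).
\end{equation}
In their algorithm, Frank--Wolfe Self-Play (FWSP), the pair $(\bm p_n,\bm\mu_n)$ records the frequencies of past play, and each player chooses the action with the most favorable partial derivative of $F$ at that pair.
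Their main theorem states that $F(\bm p_n,\bm\mu_n)$ converges to the value of the game for best-arm identification (BAI) in unstructured and linear bandits.

Two obstacles stand in the way of a direct proof.
The greedy choice is discontinuous, so a single round can increase the duality gap by an amount comparable to the step size.
Moreover, $\nabla_{\bm p}F$ can be discontinuous on the boundary of the simplex, and the boundary cannot be avoided, since optimal allocations in linear bandits may lie on it.
\citet{liu2025} overcome both obstacles by passing to continuous time.
We work instead with the limit points of the iterates, where the following holds:
\begin{center}
\emph{Every limit point is reached from a limit point by a step\\ toward actions that are played near the destination.}
\end{center}
Where the payoff is smooth, such a step is greedy at its endpoint, and it contracts the linearized duality gap with no error term.

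\subsection{Contributions}

\paragraph{An elementary proof of the full theorem.}
We prove Theorem~1 of \citet{liu2025} for both bandit models, for every initial condition, and for every selection their dynamics allow.
No differential inclusion appears.
We therefore need no existence theorem, measurable selection, envelope theorem, Hessian, Gr\"onwall inequality, or stability theorem for perturbed inclusions.
Their place is taken by Lemma~\ref{lem:lookback}, a statement about averages with a one-paragraph proof.

\paragraph{One boundary argument for both models.}
A single extremal choice shows that no limit point has zero information against any scenario (Proposition~\ref{prop:informative}).
This replaces the computation of generalized gradients and the phase-by-phase bounds on hitting times in each model.
The models enter only through a routine check that $F$ is smooth wherever all scenarios have positive information.

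\subsection{Related Work}

The closest work is \citet{liu2025}, which contains the only earlier proof of the theorem that we know.
From it we take the merit function $V$, the set of zero-information scenarios, and the mechanism behind Proposition~\ref{prop:informative}: the skeptic concentrates on these scenarios, and this pushes the experimenter toward unused arms.

For a bilinear payoff, FWSP is the fictitious play of \citet{brown1951}.
\citet{robinson1951} proved its convergence by induction on the size of the matrix, keeping track of the actions that are ``eligible'' during a window of time.
Our active actions are a limiting analogue of that notion.
Later proofs go through continuous time \citep{harris1998,benaim2005,hofbauer2006}.
For monotone problems, $V$ is a known Lyapunov function of the best-response dynamics \citep{hofbauer2009,chen2024}, and \citet{hadikhanloo2021} obtain discrete-time convergence in monotone population games through a differential inclusion.

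More recently, \citet{hough2026} proved convergence of Frank--Wolfe for monotone variational inequalities over compact convex sets, and \citet{harks2026} obtained rates on polytopes under a coercivity condition.
Both use differential inclusions.
Both also require an operator that is $C^1$ on the whole feasible set, which excludes the present problem.
Hough's proof follows a continuous trajectory backward inside the limit set, using the invariance theorem of \citet{benaim2005}.
Lemma~\ref{lem:lookback} can be read as an elementary one-step substitute for that invariance.
The step it produces is an implicit Euler step, and \citet[Appendix~B]{abernethy2021} already remark that implicit steps decrease the duality gap of a matrix game.
What we add is that the limit points of the \emph{explicit} algorithm are linked by exact implicit steps, and that the same link rules out the nonsmooth points.

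\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the probability simplex in $\mathbb R^K$, and $\bm e_i$ for the $i$-th unit vector.
Inequalities between vectors hold coordinatewise.
For $Y\subseteq\X$ we put $\bm\mu(Y)\triangleq\sum_{x\in Y}\mu_x$.
Strategy pairs are written $\bm z=(\bm p,\bm\mu)$, $\bm z'=(\bm p',\bm\mu')$, and $\bm w=(\bm q,\bm\nu)$, and they range over $\W\triangleq\Delta_K\times\Delta_{|\X|}$.

\paragraph{Organization.}
Section~\ref{sec:case} illustrates the two obstacles.
Sections~\ref{sec:formulation} and~\ref{sec:algorithm} define the game and the algorithm.
Section~\ref{sec:analysis} states and proves the main result.
Section~\ref{sec:proofs} verifies the basic properties of the payoff.

\section{A Case Study on Two Small Instances}\label{sec:case}

Both instances below come from \citet[Section~2]{liu2025}.
They motivate the proof but are not used in it.

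\begin{example}[Explicit and implicit steps]\label{ex:step}
A linear bandit with features $-\bm e_1,-\bm e_2,\bm 0$, parameter $(1,1)$, and unit variances has the bilinear payoff $F=\frac12(\mu_1p_1+\mu_2p_2)$.
Its duality gap is $\Gap=\frac12(\max\{\mu_1,\mu_2\}-\min\{p_1,p_2\})$.
At the equilibrium $\bm p=(\frac12,\frac12,0)$, $\bm\mu=(\frac12,\frac12)$, the pair $(\bm e_1,\bm e_1)$ is greedy, yet a step of size $h$ toward it raises the gap from $0$ to $h/2$.
Errors of this order are not summable when $h=1/(n+1)$.

Suppose instead that $\bm z=(1-h)\bm z'+h\bm w$, where $\bm w$ is greedy at the destination $\bm z$.
Then the two terms $hF(\bm q,\bm\nu)$ cancel, and
\[
\Gap(\bm z)=F(\bm q,\bm\mu)-F(\bm p,\bm\nu)=(1-h)\bigl[F(\bm q,\bm\mu')-F(\bm p',\bm\nu)\bigr]\le(1-h)\,\Gap(\bm z').
\]
\end{example}

\begin{example}[Nonsmoothness at zero information]\label{ex:nonsmooth}
For three unit-variance Gaussian arms with means $(1,0,0)$, we have $D(\bm p,2)=p_1p_2/[2(p_1+p_2)]$.
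Its derivative in $p_1$ is $p_2^2/[2(p_1+p_2)^2]$, which has no limit as $\bm p\to\bm e_3$.
Note that $D(\bm e_3,2)=0$.
This suggests keeping the limit points away from the zeros of $D$, rather than from the whole boundary.
\end{example}

\section{Problem Formulation}\label{sec:formulation}

There are $K\ge2$ arms.
Under a state $\bm\vartheta$, arm $i$ has law $P_{\bm\vartheta,i}$ and mean $m_i(\bm\vartheta)$.
We consider two models.
\begin{itemize}
\item \emph{Unstructured bandits.}
The laws belong to a canonical one-parameter exponential family, parameterized by its mean, which ranges over an open interval.
Here $m_i(\bm\vartheta)=\vartheta_i$.
\item \emph{Gaussian linear bandits.}
Here $\bm\vartheta\in\mathbb R^d$ and $P_{\bm\vartheta,i}=\mathcal N(\bm a_i^\top\bm\vartheta,\sigma_i^2)$, with known features $\bm a_i\in\mathbb R^d$ and known variances $\sigma_i^2>0$.
\end{itemize}
The true state $\bm\theta$ has a unique best arm $I^*$.
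The set of scenarios is $\X\triangleq[K]\setminus\{I^*\}$.
For $x\in\X$ and $\bm p\in\mathbb R^K_{\ge0}$, let
\begin{equation}\label{eq:D}
D(\bm p,x)\triangleq\inf_{\bm\vartheta\in\Alt_x}\sum_{i\in[K]}p_i\,\KL(P_{\bm\theta,i}\|P_{\bm\vartheta,i}),
\qquad
\Alt_x\triangleq\{\bm\vartheta:m_{I^*}(\bm\vartheta)<m_x(\bm\vartheta)\}.
\end{equation}
Let $\Z(\bm p)\triangleq\{x\in\X:D(\bm p,x)=0\}$.
We call an allocation $\bm p\in\Delta_K$, or a pair $(\bm p,\bm\mu)\in\W$, \emph{informative} if $\Z(\bm p)=\varnothing$.
The following standard facts are all we use about the two models.
They are proved in Section~\ref{sec:proofs}.

\begin{lemma}[Properties of the payoff]\label{lem:payoff}
In both models, the following hold.
\begin{enumerate}
\item[(i)] Each $D(\cdot,x)$ is nonnegative, continuous, concave, nondecreasing, and positively homogeneous of degree one on $\mathbb R^K_{\ge0}$.
\item[(ii)] Every allocation with full support is informative.
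\item[(iii)] Near an informative allocation, each $D(\cdot,x)$ is the restriction to $\mathbb R^K_{\ge0}$ of a $C^1$ function.
\end{enumerate}
\end{lemma}

Thus the informative pairs form a relatively open subset of $\W$, on which the payoff $F$ in \eqref{eq:payoff} has a continuous gradient.
The value of the game and the duality gap are
\[
F^*\triangleq\max_{\bm p\in\Delta_K}\min_{\bm\mu\in\Delta_{|\X|}}F(\bm p,\bm\mu),
\qquad
\Gap(\bm p,\bm\mu)\triangleq\max_{\bm q\in\Delta_K}F(\bm q,\bm\mu)-\min_{\bm\nu\in\Delta_{|\X|}}F(\bm p,\bm\nu).
\]
We fix an allocation $\bm p^*$ that attains $F^*$.
Since $\min_{\bm\nu}F(\bm p,\bm\nu)=\min_xD(\bm p,x)$, part (ii) gives $F^*>0$.
Both $F^*$ and $F(\bm p,\bm\mu)$ lie between the minimum and the maximum that define the gap, so
\begin{equation}\label{eq:sandwich}
|F(\bm p,\bm\mu)-F^*|\le\Gap(\bm p,\bm\mu).
\end{equation}

\section{Frank--Wolfe Self-Play as a Running Average}\label{sec:algorithm}

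A \emph{supergradient} at $(\bm p,\bm\mu)\in\W$ is a vector $\bm f\in\mathbb R^K$ such that
\begin{equation}\label{eq:super}
F(\bm p',\bm\mu)\le F(\bm p,\bm\mu)+\bm f^\top(\bm p'-\bm p)\qquad\text{for all }\bm p'\in\Delta_K.
\end{equation}

\begin{definition}[FWSP]\label{def:fwsp}
A run of FWSP is a sequence $\bm z_n=(\bm p_n,\bm\mu_n)$ with arbitrary $\bm z_0\in\W$ and
\[
\bm z_{n+1}=\bm z_n+\tfrac1{n+1}(\bm w_n-\bm z_n),\qquad \bm w_n=(\bm q_n,\bm\nu_n)\in\W,\qquad n\ge0,
\]
subject to two rules.
Every scenario $x$ with $\nu_{n,x}>0$ minimizes $D(\bm p_n,\cdot)$ over $\X$.
Every arm $i$ with $q_{n,i}>0$ satisfies $f_i=\max_jf_j$ for some supergradient $\bm f$ at $\bm z_n$, which may depend on $i$.
\end{definition}

\begin{remark}[The original dynamics are included]\label{rmk:original}
\citet{liu2025} use the same rule for the skeptic.
Their $\bm q_n$ is a convex combination of maximizers of $\bm q^\top\bm f$ over $\Delta_K$, where $\bm f$ ranges over the Clarke generalized gradient at $\bm z_n$.
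This is the convex hull of the limits of $\nabla_{\bm p}F$ along points of differentiability tending to $\bm z_n$.
Gradients satisfy \eqref{eq:super} by concavity, and \eqref{eq:super} is preserved by such limits and by convex combinations.
A maximizer of $\bm q^\top\bm f$ charges only the largest coordinates of $\bm f$.
Hence each of their sequences is a run in the sense of Definition~\ref{def:fwsp}.
\end{remark}

The update says that $\bm z_n$ is the average of $\bm w_0,\dots,\bm w_{n-1}$ for $n\ge1$.
Splitting this average at a round $k$ with $1\le k<n$ gives
\begin{equation}\label{eq:split}
\bm z_n=\frac kn\,\bm z_k+\Bigl(1-\frac kn\Bigr)\bar{\bm w}_{k,n},
\qquad
\bar{\bm w}_{k,n}\triangleq\frac1{n-k}\sum_{j=k}^{n-1}\bm w_j\in\W.
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}

The following statement contains Theorem~1 of \citet{liu2025}.
Their Assumptions~1--3 need not be imposed separately.

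\begin{theorem}\label{thm:main}
In either model of Section~\ref{sec:formulation}, every run of FWSP satisfies
\[
\lim_{n\to\infty}\Gap(\bm p_n,\bm\mu_n)=0
\qquad\text{and}\qquad
\lim_{n\to\infty}F(\bm p_n,\bm\mu_n)=F^*.
\]
\end{theorem}

We first link the limit points of a run to one another (Section~\ref{sec:lookback}).
We then use this link to show that they are informative (Section~\ref{sec:boundary}) and that they are equilibria (Section~\ref{sec:main}).

\subsection{Looking Back from a Limit Point}\label{sec:lookback}

Fix a run, and let $\Omega\subseteq\W$ be the set of subsequential limits of $(\bm z_n)$.
This set is nonempty and compact.
An \emph{action} is a coordinate of $\W$, that is, an arm of the experimenter or a scenario of the skeptic.
It is \emph{played} in round $n$ if that coordinate of $\bm w_n$ is positive.

\begin{definition}[Active actions]\label{def:active}
An action is active at $\bm z\in\Omega$ if $\bm z_n\to\bm z$ along some infinite sequence of rounds in which that action is played.
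\end{definition}

The next lemma uses nothing about the game.

\begin{lemma}[Looking back]\label{lem:lookback}
For every $\bm z\in\Omega$ there are $h\in(0,1)$, $\bm z'\in\Omega$, and $\bm w\in\W$ such that
\begin{equation}\label{eq:lookback}
\bm z=(1-h)\bm z'+h\bm w
\end{equation}
and $\bm w$ is supported on actions that are active at $\bm z$.
\end{lemma}

\begin{proof}
There are finitely many actions.
Hence there are $h\in(0,1)$ and $N\ge1$ such that only actions active at $\bm z$ are played in the rounds $k\ge N$ with $\|\bm z_k-\bm z\|_\infty\le2h$.
Let $n\to\infty$ along a subsequence with $\bm z_n\to\bm z$, and put $m=\lceil(1-h)n\rceil$.
For large $n$ we have $N\le m<n$, and \eqref{eq:split} gives
\[
\|\bm z_k-\bm z\|_\infty\le\Bigl(1-\frac kn\Bigr)+\|\bm z_n-\bm z\|_\infty\le2h\qquad\text{for all }m\le k<n.
\]
So $\bar{\bm w}_{m,n}$ is supported on actions active at $\bm z$.
Pass to a further subsequence along which $\bm z_m\to\bm z'\in\Omega$ and $\bar{\bm w}_{m,n}\to\bm w$.
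Taking the limit in \eqref{eq:split} with $k=m$ gives \eqref{eq:lookback}.
\end{proof}

The greedy rules enter only through the following lemma.

\begin{lemma}[Active actions are greedy]\label{lem:active}
Let $\bm z=(\bm p,\bm\mu)\in\Omega$.
\begin{enumerate}
\item[(i)] Every scenario active at $\bm z$ minimizes $D(\bm p,\cdot)$.
\item[(ii)] Every arm $i$ active at $\bm z$ satisfies $p_iF^*\le F(\bm z)$.
\item[(iii)] If $\bm z$ is informative, every arm active at $\bm z$ indexes a largest coordinate of $\nabla_{\bm p}F(\bm z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the skeptic's rule and the continuity of $D$.
For the other parts, let $\bm z_n\to\bm z$ along rounds in which arm $i$ is played.
In such a round $f_i=\max_jf_j$ for some supergradient $\bm f$.
By \eqref{eq:super}, moving mass away from arm $i$ cannot increase the payoff:
\begin{equation}\label{eq:move}
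F\bigl(\bm p_n+t(\bm r-\bm e_i),\bm\mu_n\bigr)\le F(\bm z_n)\qquad\text{for all }\bm r\in\Delta_K\text{ and }0\le t\le p_{n,i}.
\end{equation}

For (ii), take $\bm r=\bm p^*$ and $t=p_{n,i}$.
The allocation on the left is at least $p_{n,i}\bm p^*$.
Since $F$ is nondecreasing and homogeneous in the allocation, the left side is at least $p_{n,i}F(\bm p^*,\bm\mu_n)\ge p_{n,i}F^*$.
Now let $n\to\infty$.

For (iii), note that for all large $n$ in the sequence, $\bm z_n$ is informative, and $p_{n,i}>0$ because arm $i$ has been played before.
Taking $\bm r=\bm e_j$ in \eqref{eq:move} and differentiating at $t=0$ gives $[\nabla_{\bm p}F(\bm z_n)]_j\le[\nabla_{\bm p}F(\bm z_n)]_i$ for every $j$.
This passes to the limit because $\nabla_{\bm p}F$ is continuous at $\bm z$.
\end{proof}

\subsection{Smoothness at the Limit Points}\label{sec:boundary}

\begin{proposition}\label{prop:informative}
Every point of $\Omega$ is informative.
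\end{proposition}

\begin{proof}
Let $Y$ be a set of largest cardinality among the sets $\Z(\bm p)$ with $(\bm p,\bm\mu)\in\Omega$, and suppose that $Y\ne\varnothing$.
The set
\[
\Omega_Y\triangleq\{(\bm p,\bm\mu)\in\Omega:D(\bm p,x)=0\text{ for all }x\in Y\}
\]
is nonempty and compact.
Choose $\bm z=(\bm p,\bm\mu)\in\Omega_Y$ that minimizes $\bm\mu(Y)$, and take $h$, $\bm z'=(\bm p',\bm\mu')$, and $\bm w=(\bm q,\bm\nu)$ from Lemma~\ref{lem:lookback}.

Since $(1-h)\bm p'\le\bm p$, we have $(1-h)D(\bm p',x)\le D(\bm p,x)=0$ for $x\in Y$.
Thus $\bm z'\in\Omega_Y$, and so $\bm\mu'(Y)\ge\bm\mu(Y)$.
By the maximality of $Y$, we have $\Z(\bm p)=Y$, so $Y$ is exactly the set of minimizers of $D(\bm p,\cdot)$.
Lemma~\ref{lem:active}(i) then gives $\bm\nu(Y)=1$.
Therefore
\[
\bm\mu(Y)=(1-h)\bm\mu'(Y)+h\ge(1-h)\bm\mu(Y)+h.
\]
This forces $\bm\mu(Y)=1$, and hence $F(\bm z)=0$.
On the other hand, any arm $i$ with $q_i>0$ is active at $\bm z$ and has $p_i\ge hq_i>0$.
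Lemma~\ref{lem:active}(ii) gives $F(\bm z)\ge p_iF^*>0$, a contradiction.
\end{proof}

\subsection{Proof of the Main Result}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For informative $\bm z$, define
\[
G(\bm z)\triangleq\bigl(-\nabla_{\bm p}F(\bm z),\,\nabla_{\bm\mu}F(\bm z)\bigr),
\qquad
V(\bm z)\triangleq\max_{\bm w\in\W}G(\bm z)^\top(\bm z-\bm w),
\]
where $[\nabla_{\bm\mu}F(\bm z)]_x=D(\bm p,x)$.
By Proposition~\ref{prop:informative}, $G$ and $V$ are defined and continuous on $\Omega$.
Since $F$ is concave in $\bm p$ and linear in $\bm\mu$,
\[
F(\bm p',\bm\mu)-F(\bm p,\bm\mu')\le G(\bm z)^\top(\bm z-\bm z')\qquad\text{for all }\bm z\in\Omega,\ \bm z'\in\W.
\]
Maximizing over $\bm z'$ shows that $\Gap\le V$ on $\Omega$.
Adding the inequality to its copy with $\bm z$ and $\bm z'$ exchanged shows that
\begin{equation}\label{eq:monotone}
\bigl(G(\bm z')-G(\bm z)\bigr)^\top(\bm z'-\bm z)\ge0\qquad\text{for all }\bm z,\bm z'\in\Omega.
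\end{equation}

Now choose $\bm z\in\Omega$ that maximizes $V$, and take $h$, $\bm z'$, and $\bm w$ from Lemma~\ref{lem:lookback}.
By Lemma~\ref{lem:active}(i) and (iii), $\bm w$ attains the maximum that defines $V(\bm z)$.
By \eqref{eq:lookback}, we have $\bm z-\bm w=(1-h)(\bm z'-\bm w)$ and $\bm z'-\bm z=h(\bm z'-\bm w)$.
Together with \eqref{eq:monotone}, these identities give
\begin{equation}\label{eq:contract}
\begin{aligned}
V(\bm z)&=(1-h)\,G(\bm z)^\top(\bm z'-\bm w)\\
&\le(1-h)\,G(\bm z')^\top(\bm z'-\bm w)\le(1-h)\,V(\bm z')\le(1-h)\,V(\bm z).
\end{aligned}
\end{equation}
Hence $\max_\Omega V\le0$, and the gap vanishes on $\Omega$.
The gap is continuous on the compact set $\W$, so $\Gap(\bm z_n)\to0$.
By \eqref{eq:sandwich}, $F(\bm z_n)\to F^*$.
\end{proof}

\begin{remark}[Fictitious play]
For fictitious play in a matrix game, every action active at $\bm z$ is a best response to $\bm z$, by continuity.
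Apply Lemma~\ref{lem:lookback} at a limit point with the largest gap, and use the computation displayed in Example~\ref{ex:step}.
The largest gap is then zero, which is the convergence theorem of \citet{robinson1951}.
\end{remark}

\section{Deferred Proof}\label{sec:proofs}

It remains to verify Lemma~\ref{lem:payoff}.
The closed forms below are well known; see \citet{garivier2016} and \citet{liu2025}.

\begin{proof}[Proof of Lemma~\ref{lem:payoff}]
By \eqref{eq:D}, $D(\cdot,x)$ is the infimum of a nonempty family of linear functions with finite nonnegative coefficients.
It is therefore nonnegative, concave, nondecreasing, positively homogeneous, and upper semicontinuous.
If $\bm p^k\to\bm p$ in $\mathbb R^K_{\ge0}$ and $0<c<1$, then eventually $\bm p^k\ge c\bm p$, so $D(\bm p^k,x)\ge cD(\bm p,x)$.
This gives lower semicontinuity and proves (i).
We check (ii) and (iii) in each model.

\emph{Unstructured bandits.}
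Write $\KL(\theta\|\lambda)$ for the divergence between the laws with means $\theta$ and $\lambda$.
It is $C^1$ in $\lambda$, with derivative $(\lambda-\theta)/v(\lambda)$, where $v(\lambda)>0$ is the variance at mean $\lambda$.
So the sum in \eqref{eq:D} is nondecreasing along the segment from $\bm\theta$ to any $\bm\vartheta\in\Alt_x$.
That segment meets the set $\{\vartheta_{I^*}=\vartheta_x\}$, and each point of this set is a limit of points of $\Alt_x$.
Leaving the other arms at their true means, we obtain
\[
D(\bm p,x)=\inf_\lambda\bigl\{p_{I^*}\KL(\theta_{I^*}\|\lambda)+p_x\KL(\theta_x\|\lambda)\bigr\}.
\]
This is zero if $p_{I^*}p_x=0$.
Otherwise, the derivative formula shows that the infimum is attained at $\lambda=(p_{I^*}\theta_{I^*}+p_x\theta_x)/(p_{I^*}+p_x)$, which lies strictly between $\theta_x$ and $\theta_{I^*}$.
In that case $D(\cdot,x)$ is positive and $C^1$ near $\bm p$.
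This proves (ii) and (iii).

\emph{Linear bandits.}
The laws depend on $\bm\vartheta$ only through its projection onto the span of the features, so we may assume that the features span $\mathbb R^d$.
Put $H_{\bm p}\triangleq\sum_ip_i\sigma_i^{-2}\bm a_i\bm a_i^\top$ and $\bm\delta_x\triangleq\bm a_{I^*}-\bm a_x$, and note that $\bm\delta_x^\top\bm\theta>0$.
The substitution $\bm u=\bm\theta-\bm\vartheta$ gives
\[
D(\bm p,x)=\inf\bigl\{\tfrac12\bm u^\top H_{\bm p}\bm u:\ \bm\delta_x^\top\bm u>\bm\delta_x^\top\bm\theta\bigr\}.
\]
Suppose that $H_{\bm p}$ is positive definite, as it is when $\bm p$ has full support.
The Cauchy--Schwarz inequality, which is tight for $\bm u$ parallel to $H_{\bm p}^{-1}\bm\delta_x$, gives
\[
D(\bm p,x)=\frac{(\bm\delta_x^\top\bm\theta)^2}{2\,\bm\delta_x^\top H_{\bm p}^{-1}\bm\delta_x}.
\]
The right side is positive and $C^1$ on a neighborhood of $\bm p$ in $\mathbb R^K$.

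It remains to show that $\bm p\in\Delta_K$ is not informative if $H_{\bm p}\bm u=\bm 0$ for some $\bm u\ne\bm 0$.
In that case $\bm a_i^\top\bm u=0$ for every $i$ with $p_i>0$, while $\bm a_j^\top\bm u\ne0$ for some $j$ because the features span $\mathbb R^d$.
The numbers $\bm a_1^\top\bm u,\dots,\bm a_K^\top\bm u$ are thus not all equal, so $\bm\delta_x^\top\bm u\ne0$ for some $x\in\X$.
A suitable multiple of $\bm u$ is then feasible in the infimum above and has zero cost.
Hence $D(\bm p,x)=0$.
\end{proof}

\section{Conclusion}

We proved the convergence of Frank--Wolfe Self-Play by looking back from two extremal limit points.
The first would put the least weight on a largest set of zero-information scenarios, and it cannot exist.
The second has the largest value of $V$, and that value must be zero.

Two directions seem worth pursuing.
First, Section~\ref{sec:analysis} uses the bandit model only through Lemma~\ref{lem:payoff}, so the theorem extends to any pure-exploration task for which those three properties can be verified.
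Second, our proof, like the original one, relies on compactness and gives no rate for the discrete iterates.
A quantitative form of Lemma~\ref{lem:lookback} would be a natural first step toward one.

\end{document}
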